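# Monotonicity in Nonnegative Matrix Approximation: A Short Proof and Its Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative updates are a standard tool for nonnegative matrix approximation (NNMA). Sra and Dhillon showed that, for the Frobenius, KL and Burg-entropy objectives, an update lowers the objective by at least the divergence between the new and the old approximant. They gave a different argument for each objective. In this report we obtain all three cases from one application of Jensen's inequality. The same lines cover every $\beta$-divergence with $0\le\beta\le2$. We also show that no other separable Bregman divergence with a continuous positive second derivative satisfies the inequality, and that for every $\beta\notin[0,2]$ the update can increase the objective.

**Keywords:** Nonnegative matrix factorization, Bregman divergence, $\beta$-divergence, multiplicative updates, monotonicity.

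## 1 Introduction

Counts, intensities and power spectra are nonnegative, and it is natural to describe such data by sums of a few nonnegative parts. NNMA does this by fitting a data matrix with a product

$$\boldsymbol A_{M\times N}\approx \boldsymbol B_{M\times K}\boldsymbol C_{K\times N},\qquad \boldsymbol B,\boldsymbol C\ge0 .$$

The best known algorithms rescale the entries of $\boldsymbol B$ and $\boldsymbol C$ in turn. The scale factors are easy to guess from the optimality conditions, but it takes an argument to show that they improve the fit.

The central convergence result of Sra and Dhillon [2006, Lemma 5] supplies this guarantee for three objectives, together with a lower bound on the improvement. That result, including the lower bound, is the subject of this report. Our observation is that the lower bound makes the proof easier: adding it to the objective supplies the convexity that the Burg-entropy objective lacks.

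### 1.1 Main contributions

1. We prove the theorem of Sra and Dhillon at full strength, using one second derivative and one use of Jensen's inequality. The proof minimizes no auxiliary function and does not distinguish between the objectives.
2. The same proof gives their inequality for all $\beta\in[0,2]$. Plain monotonicity on this interval was already known [Févotte and Idier, 2011].
3. As a complement, we show that the result cannot be extended further. Our examples also disprove the ratio conjecture of Sra and Dhillon [2006, Conjecture 7].

### 1.2 Summary of the remainder

Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4, on which the proof does not depend, gives examples that mark the limits of the theorem. Section 5 compares the proof with earlier ones.

## 2 Problem formulation

### 2.1 Bregman divergences

Let $\varphi$ be twice continuously differentiable on $(0,\infty)$, with $\psi=\varphi'$ and $\zeta=\varphi''>0$. Its **Bregman divergence** is

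$$D_\varphi(u;v)=\varphi(u)-\varphi(v)-\psi(v)(u-v)\ge0 .$$

For vectors and matrices we sum over the entries. Expanding the definition gives the familiar three-point identity [Chen and Teboulle, 1993]

$$D_\varphi(a;x)-D_\varphi(a;y)-D_\varphi(y;x)=(a-y)\big(\psi(y)-\psi(x)\big). \tag{2.1}$$

The **$\beta$-divergence** is the case $\zeta(t)=t^{\beta-2}$. For $\beta>0$ we extend $\varphi$ continuously to $0$ and put $D_\varphi(0;0)=0$, as usual. Table 1 lists the three cases of Sra and Dhillon.

| Objective | $\varphi(t)$ | $\beta$ | $\psi(t)-\psi(1)$ |
|---|---|---|---|
| Frobenius norm | $\frac12t^2$ | $2$ | $t-1$ |
| KL-divergence | $t\log t$ | $1$ | $\log t$ |
| Burg entropy (Itakura–Saito) | $-\log t$ | $0$ | $1-1/t$ |

Table 1: The three classical objectives as $\beta$-divergences.

### 2.2 The problem

The objective $D_\varphi(\boldsymbol A;\boldsymbol{BC})$ is a sum over columns, and transposition exchanges the roles of $\boldsymbol B$ and $\boldsymbol C$. It is therefore enough to study $F(\boldsymbol c)=D_\varphi(\boldsymbol a;\boldsymbol{Bc})$ for a single column. With $\boldsymbol x=\boldsymbol{Bc}$, the multiplicative update [Sra and Dhillon, 2006, (3.20)] replaces $\boldsymbol c$ by $\boldsymbol d$, where

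$$d_j=r_jc_j,\qquad r_j=\frac{\sum_i b_{ij}\zeta(x_i)a_i}{\sum_i b_{ij}\zeta(x_i)x_i}. \tag{2.2}$$

We write $\boldsymbol y=\boldsymbol{Bd}$ for the new approximant. Throughout, $\boldsymbol a,\boldsymbol B,\boldsymbol c$ are nonnegative and such that $F(\boldsymbol c)$ and (2.2) are defined. In particular, the denominators in (2.2) are nonzero, and for the $\beta$-divergence with $\beta\le0$ we have $\boldsymbol a>0$.

## 3 Monotonicity

### 3.1 The descent inequality

**Theorem 1** (Monotonicity). *Let $\zeta(t)=t^{\beta-2}$ with $0\le\beta\le2$, and let $\boldsymbol d$ be given by (2.2). Then*

$$\hat\Delta:=F(\boldsymbol c)-F(\boldsymbol d)-D_\varphi(\boldsymbol{Bd};\boldsymbol{Bc})\ \ge\ 0. \tag{3.1}$$

*Proof.* Assume that $\boldsymbol a,\boldsymbol c,\boldsymbol x>0$, so that every $r_j>0$. Zero entries are dealt with below. Put

$$g(t)=\psi(t)-\psi(1),\qquad f_i(t)=(a_i-tx_i)\,g(t).$$

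Since $g'(t)=t^{\beta-2}$, we have $\psi(tx_i)-\psi(x_i)=x_i^{\beta-1}g(t)$ and

$$f_i''(t)=-t^{\beta-3}\big((2-\beta)a_i+\beta tx_i\big)\le0 .$$

Thus $f_i$ is concave on $(0,\infty)$. The ratio $y_i/x_i$ is the average of the $r_j$ with weights $b_{ij}c_j/x_i$, so (2.1) and Jensen's inequality give

$$
\begin{aligned}
\hat\Delta=\sum_i x_i^{\beta-1}f_i\Big(\frac{y_i}{x_i}\Big)
&\ \ge\ \sum_{ij}b_{ij}c_j\,x_i^{\beta-2}f_i(r_j)\\
&=\sum_j c_j\,g(r_j)\sum_i b_{ij}x_i^{\beta-2}(a_i-r_jx_i)=0,
\end{aligned}
\tag{3.2}
$$

because each inner sum vanishes by the definition of $r_j$. □

**Zero entries.** If $c_j=0$, then $d_j=0$ and column $j$ of $\boldsymbol B$ can be deleted. After these deletions, an entry $x_i=0$ corresponds to a zero row of $\boldsymbol B$. Such a row affects neither the update nor $\hat\Delta$, so it too can be deleted.

If $\boldsymbol a$ has zeros, then $\beta>0$. Apply (3.1) to $\boldsymbol a+\varepsilon\boldsymbol 1$ and let $\varepsilon\downarrow0$. Every term converges to its value at $\varepsilon=0$, except possibly the terms of $F(\boldsymbol d)$ for which $y_i=0$ in the limit. For such an $i$, choose $j$ with $b_{ij}>0$. Then $r_j=0$, hence $a_i=0$, and the term at $\varepsilon=0$ is $D_\varphi(0;0)=0$. The corresponding perturbed term is nonnegative, so it may be dropped from $F(\boldsymbol d)$ before taking the limit. This proves (3.1) for all admissible data.

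### 3.2 Remarks and observations

1. Summing (3.1) over columns, or over rows for the update of $\boldsymbol B$, shows that the objective values of the alternating algorithm are nonincreasing, and hence converge. The divergences between successive approximants have a finite sum. We make no claim about convergence of the factors themselves.

2. The concavity of $f_i$ says that $y\mapsto D_\varphi(a;y)+D_\varphi(y;x)$ is convex. The first summand alone has second derivative $y^{\beta-3}\big((2-\beta)a+(\beta-1)y\big)$, which changes sign when $\beta<1$. The second summand raises the coefficient $\beta-1$ to $\beta$. This is why the Burg entropy needs no separate treatment.

3. For a weighted objective $\sum_iw_iD_\varphi(a_i;x_i)$ with $w_i>0$, insert $w_i$ in every sum over $i$ in (2.2), (3.1) and (3.2). The proof is unchanged. Multi-factor problems are covered as well, since a product of nonnegative matrices depends on any one factor linearly and with nonnegative coefficients.

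## 4 Examples

The inequality $f_i''\le0$ uses both $\beta\ge0$ and $\beta\le2$. We now show that both restrictions, and the power form of $\zeta$, are necessary.

### 4.1 Exponents outside $[0,2]$

**Proposition 2** (Failure of monotonicity). *For each $\beta\notin[0,2]$ there are positive $\boldsymbol a,\boldsymbol B,\boldsymbol c$, with $\boldsymbol B$ of size $3\times2$, such that $F(\boldsymbol d)>F(\boldsymbol c)$.*

*Proof.* Row $i$ contributes

$$\frac{y_i^\beta-x_i^\beta}{\beta}-a_i\,\frac{y_i^{\beta-1}-x_i^{\beta-1}}{\beta-1} \tag{4.1}$$

to $F(\boldsymbol d)-F(\boldsymbol c)$. We fix $\beta$, take $\boldsymbol c=(1,1)^T$, and let a parameter $n>1$ tend to infinity.

CASE I ($\beta>2$). Define $p,q>0$ by $p^\beta=1/n$ and $q^\beta=(1-1/n)(2n-1)$, and let

$$\boldsymbol B=\begin{bmatrix}p&0\\ 1/n&1-1/n\\ 0&q\end{bmatrix},\qquad \boldsymbol a=\begin{bmatrix}0\\2n\\0\end{bmatrix}.$$

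Then $\boldsymbol x=(p,1,q)^T$ and

$$r_1=\frac{2}{p^\beta+1/n}=n,\qquad r_2=\frac{2n(1-1/n)}{1-1/n+q^\beta}=1,$$

so $\boldsymbol y=(np,\,2-1/n,\,q)^T$. By (4.1), the three rows contribute $(n^{\beta-1}-1/n)/\beta$, $O(n)$ and $0$. Their sum tends to $+\infty$ because $\beta>2$.

CASE II ($\beta<0$). Define $p>0$ by $p^\beta=-\beta/8$, and let

$$\boldsymbol B=\begin{bmatrix}p&0\\ 1/2&1/2\\ 0&1\end{bmatrix},\qquad \boldsymbol a=\begin{bmatrix}(1-2/\beta)\,p/n\\ 1/(2n)\\ 3/2-1/(4n)\end{bmatrix}.$$

Then $\boldsymbol x=(p,1,1)^T$ and

$$r_1=\frac{(p^\beta+1/4)/n+1/(4n)}{p^\beta+1/2}=\frac1n,\qquad r_2=\frac{a_2/2+a_3}{3/2}=1,$$

so $\boldsymbol y=(p/n,\,(1+1/n)/2,\,1)^T$. The second row contributes $O(1)$ and the third contributes $0$. The first contributes

$$p^\beta n^{-\beta}\Big(\frac1\beta-\frac{\beta-2}{\beta(\beta-1)}\Big)+O(1)=\frac{n^{-\beta}}{8(1-\beta)}+O(1),$$

which tends to $+\infty$ because $\beta<0$.

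In either case, fix a large $n$. Since $\boldsymbol x,\boldsymbol y>0$, the strict increase persists when the zeros of $\boldsymbol a$ and $\boldsymbol B$ are replaced by sufficiently small positive numbers. □

**Example: An integer instance.** Take $\varphi(t)=t^3/6$, so that $\beta=3$, and

$$\boldsymbol B=\begin{bmatrix}4&0\\1&7\\0&28\end{bmatrix},\qquad \boldsymbol a=\begin{bmatrix}0\\400\\0\end{bmatrix},\qquad \boldsymbol c=\begin{bmatrix}1\\1\end{bmatrix}.$$

Then $\boldsymbol d=(25,1)^T$. The approximant moves from $(4,8,28)^T$ to $(100,32,28)^T$, and $F$ increases by $152064$.

**Example: The ratio conjecture.** Let $\boldsymbol Z=\operatorname{diag}(x_i^{\beta-2})$ and $\hat{\boldsymbol Z}=\operatorname{diag}(y_i^{\beta-2})$. For $\beta\ge2$, Sra and Dhillon [2006, Conjecture 7] proposed that

$$\frac{(\boldsymbol B^T\hat{\boldsymbol Z}\boldsymbol x)_j}{(\boldsymbol B^T\boldsymbol Z\boldsymbol x)_j}\le\frac{(\boldsymbol B^T\hat{\boldsymbol Z}\boldsymbol a)_j}{(\boldsymbol B^T\boldsymbol Z\boldsymbol a)_j}.$$

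In Case I with $j=1$, the left side is $(n^{\beta-2}+y_2^{\beta-2})/2$ and the right side is $y_2^{\beta-2}$. As $n>2-1/n=y_2$, the conjecture fails for every $\beta>2$.

### 4.2 Other Bregman divergences

Sra and Dhillon left open which further functions $\varphi$ satisfy (3.1). An example with a single column completes the answer.

**Proposition 3** (Exact range). *Let $\varphi$ be as in §2.1. Inequality (3.1) holds for all positive $\boldsymbol a,\boldsymbol B,\boldsymbol c$ of all sizes if and only if $\zeta(t)=\kappa t^{\beta-2}$ for some $\kappa>0$ and $\beta\in[0,2]$.*

*Proof.* Scaling $\varphi$ by $\kappa$ changes neither the update nor the sign of $\hat\Delta$, so sufficiency is Theorem 1.

For necessity, fix $r,u>0$ and take

$$\boldsymbol B=\begin{bmatrix}u\\1\end{bmatrix},\qquad c=1,\qquad \boldsymbol a=\begin{bmatrix}ru+\varepsilon/(u\zeta(u))\\ r-\varepsilon/\zeta(1)\end{bmatrix},$$

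with $|\varepsilon|$ small enough that $\boldsymbol a>0$. Then (2.2) gives $d=r$, and (2.1) gives

$$\hat\Delta=\varepsilon\left(\frac{\psi(ru)-\psi(u)}{u\zeta(u)}-\frac{\psi(r)-\psi(1)}{\zeta(1)}\right).$$

Both signs of $\varepsilon$ are allowed, so the bracket vanishes for all $r,u>0$. Differentiating in $r$ yields $\zeta(ru)/\zeta(u)=\zeta(r)/\zeta(1)$. Hence $\zeta/\zeta(1)$ is positive, continuous and multiplicative, and so equals $t^{\beta-2}$ for some real $\beta$. Proposition 2 forces $\beta\in[0,2]$. □

## 5 Brief Literature Review

### 5.1 Sra and Dhillon's proofs

Inequality (3.1) for $\beta\in\{0,1,2\}$ is due to Sra and Dhillon [2006], and so is the idea of starting from (2.1). They treat $\beta=2$ by a summation identity and a separate lemma on quadratic forms. For $\beta=1$ they use the log-sum inequality twice, and for $\beta=0$ they use another summation identity and the convexity of $1/t$. The chain (3.2) replaces all three arguments and the lemma.

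### 5.2 Auxiliary function methods

Jensen's inequality with the weights $b_{ij}c_j/x_i$ is a classical device [De Pierro, 1993; Lee and Seung, 2000], which we have borrowed. Applied to $F$ itself, it gives a short proof of $F(\boldsymbol d)\le F(\boldsymbol c)$ for $1\le\beta\le2$ [Kompass, 2007]. That argument needs $F$ to be convex, so it excludes the Burg entropy. It also needs a further estimate to reach the term $D_\varphi(\boldsymbol{Bd};\boldsymbol{Bc})$.

The closest unified treatment is that of Févotte and Idier [2011], who credit the construction and the monotonicity at $\beta=0$ to Cao et al. [1999]. They split the loss into a convex and a concave part, bound the first by Jensen's inequality, and bound the second by a tangent. Nakano et al. [2010] found the same auxiliary function independently. For $\beta<1$ its minimizer is not the update (2.2), so Févotte and Idier add a lemma and a further scalar inequality to handle $0<\beta<1$. The decrease certified in this way is

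$$\beta\sum_{ij}b_{ij}c_jx_i^{\beta-1}D_\varphi(r_j;1).$$

For $K=1$ this equals $\beta D_\varphi(\boldsymbol{Bd};\boldsymbol{Bc})$, which falls short of (3.1) and vanishes as $\beta\to0$. Recent work on tensor models continues to use auxiliary functions of this type [Hood and Schein, 2026; Leplat, 2026].

The step we believe to be new is to apply Jensen's inequality to $\hat\Delta$ as a whole. This removes the splitting, the tangent bound and the final scalar inequality, because the resulting lower bound is exactly zero.

### 5.3 Other exponents

Badeau et al. [2010] study multiplicative updates through Lyapunov stability. Marmin et al. [2021, §3.3.3] list the theoretical justification of (2.2) for $\beta\notin[0,2]$ as an open problem. Proposition 2 shows that no unconditional descent guarantee exists there. It concerns a single step, and leaves the long-run behavior of the iteration undecided.
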